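\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\indi}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Sample Complexities of Estimating Gumbel--Max Watermark Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many tokens are needed to estimate the fraction of a text that carries a Gumbel--max watermark? Chai and Wang answered this question for unknown next-token distributions with entries at most $1-\Delta$. For pivotal statistics, their proof uses Laguerre polynomials, polynomial approximation on the disk, and moment matching. We give a short proof that needs none of these. After one change of variables, the estimator comes from inverting a Laplace transform, and the hard prior is a Cauchy distribution modulated by a cosine. Plancherel's identity controls both. The two bounds now have the same exponent, so the minimax error from $N$ pivots is of order $N^{-(2/\pi)\arctan\sqrt{\Delta}}$ for every $\Delta\in(0,1)$. This closes a gap left open by Chai and Wang. We also prove their bounds under full observation, where a pairing argument shortens the lower bound.
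\end{abstract}
\tableofcontents

\section{Introduction}
A watermark lets a verifier recognize the output of a large language model. When a document mixes such output with human writing, the verifier may want to know how much of it is watermarked. Chai and Wang \cite{CW26} established upper and lower bounds on the sample complexity of this task for the Gumbel--max watermark \cite{AK23}. The purpose of this paper is to prove their results more simply.

The model is as follows. Let $\cW$ be a finite alphabet. Each position $t\in[N]$ has a next-token prediction (NTP) distribution $P_t=(p_{t,w})_{w\in\cW}$. Independently over $t$, a pseudorandom vector and a token are drawn according to
\begin{align}\label{eq:model}
U_t\sim\mathrm{Unif}(0,1)^{\otimes\abs{\cW}},\qquad w_t\mid U_t\sim(1-\varepsilon)P_t+\varepsilon\delta_{\cS(U_t,P_t)},
\end{align}
where $\cS(u,P)=\argmax_{w:\,p_w>0}(\log u_w)/p_w$ is the Gumbel--max decoder. The estimand is the proportion $\varepsilon\in[0,1]$. The NTP distributions are unknown, and are constrained only by
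\begin{align}\label{eq:regular}
\max_{w}p_{t,w}\le 1-\Delta,\qquad t\in[N],
\end{align}
for a given $\Delta\in(0,1)$. There are two observation regimes.
\begin{enumerate}
\item \textbf{Full observation.} The verifier knows $\cW$ and sees every pair $(U_t,w_t)$.
\item \textbf{Pivotal reduction.} The verifier sees only the pivots $Y_t=U_{t,w_t}$. The alphabet is unknown and may have any finite size.
\end{enumerate}

The law of a pivot is easily found. The variables $-(\log U_{t,w})/p_{t,w}$ are independent exponentials with rates $p_{t,w}$. Their minimum is thus a standard exponential, independent of the minimizer, which has law $P_t$. Writing $\phi_s(y)=sy^{s-1}$ for the $\mathrm{Beta}(s,1)$ density, we see that $Y_t$ has density
\begin{align}\label{eq:pivot}
1-\varepsilon+\varepsilon g_{P_t}(y),\qquad\text{where}\quad g_P(y)=\sum_w p_w\phi_{1/p_w}(y)=\sum_w y^{1/p_w-1},\quad y\in(0,1).
\end{align}
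Terms with $p_w=0$ are read as zero. Under pivotal reduction, then, the task is to estimate the weight of $\phi_1$ in a mixture whose other components $\phi_s$ have $s\ge 1/(1-\Delta)$.

\subsection{Main Results}
We prove the four theorems of \cite{CW26} and keep their numbering. The main result is the pair of bounds under pivotal reduction, Theorems~\ref{thm:upper_pivot} and~\ref{thm:lower_pivot}.

\paragraph{One change of variables gives both pivotal bounds.}
Put $\theta=2\arctan\sqrt\Delta\in(0,\pi/2)$ and $\kappa_\Delta=\theta/\pi$. We show that the smallest error that can be guaranteed with probability $1-\delta$ lies between
\begin{align*}
\frac{(1-\delta)^2}{24}\,N^{-\kappa_\Delta}\qquad\text{and}\qquad 6\left(\frac{\log(2/\delta)}{N}\right)^{\kappa_\Delta}.
\end{align*}
Both proofs write the Beta parameter as $s=\sigma(z)$, where
\begin{align*}
\sigma(z)=\frac12+\frac{\cosh z}{2\cos\theta}.
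\end{align*}
Since $\cos\theta=(1-\Delta)/(1+\Delta)$ and $\Re\cosh z=\cosh(\Re z)\cos(\Im z)$, we have
\begin{align}\label{eq:sigma}
\sigma(\bbR)=\Big[\frac1{1-\Delta},\infty\Big),\qquad \sigma(\im\theta)=1,\qquad \sigma\big(\{\abs{\Im z}<\pi/2\}\big)=\{\Re s>1/2\}.
\end{align}
The watermarked components therefore lie on the real axis, and the uniform component lies at $\im\theta$. For a frequency $\nu\approx(\log N)/\pi$, we use the function $\cos(\nu z)$ twice: as the mean of a score in the upper bound, and as the perturbation of a prior in the lower bound.

The upper bound in \cite{CW26} builds a holomorphic function on the disk, dilates and truncates it to a polynomial, converts the polynomial to a Laguerre expansion, and bounds the variance by matching the generating functions of two Gram matrices. Lemma~\ref{lem:score} replaces these steps by the Paley--Wiener theorem and the integral of $1/\abs{s}^2$ along a vertical line. The lower bound in \cite{CW26} obtains a moment-matching measure from Chebyshev's extremal property and the theorems of Hahn--Banach, Riesz and Carath\'eodory. It then uses a Laguerre expansion, and treats $\Delta>1/18$ separately. We write down a single prior for all $\Delta$ and analyze it with one residue (Lemma~\ref{lem:cauchy}).

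\paragraph{A pairing argument handles full observation.}
Here the minimax error is of order $1\wedge(N\Delta^{\abs{\cW}-1})^{-1/2}$, up to constants depending on $\delta$ and $\abs{\cW}$. The upper bound of \cite{CW26} is already elementary, and we repeat its proof only for completeness. For the lower bound we keep their prior, but replace their evaluation of the signed mixture densities by the observation that the terms cancel in pairs outside a small set.

\subsection{Related Work}
\paragraph{Gumbel--max watermarks and proportion estimation.}
The watermark and its pivot are due to Aaronson and Kirchner \cite{AK23}. Detection from pivots is studied in \cite{LRW25,Lat26}, among other works. Li et al.\ \cite{LWH25} posed the proportion estimation problem, and obtained the parametric rate with the help of auxiliary watermarked samples. The setting without such samples is that of \cite{CW26}, which contains the only earlier proofs of these bounds that we know.

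We use no lemma of \cite{CW26}, but we owe several ideas to it. The function $\cos(\nu z)$ is, up to normalization and a change of coordinates, the auxiliary function that is truncated in their Appendix~A.2. A strip coordinate also appears in their proof that this function is optimal. The NTP distributions in both of our lower bounds are theirs as well. What is new is the direct passage from the function to a score, the modulated Cauchy prior with its sharp exponent, and the pairing argument.

\paragraph{Complex analysis in functional estimation.}
Polyanskiy, Suresh and Wu \cite{PSW17} use extremal problems for holomorphic functions to find the sample complexity of population recovery. That paper and \cite{PW19} explain by convex duality why the bias--variance trade-off of a score should match Le Cam's lower bound. We do not invoke duality, since we construct both sides directly. Oscillating perturbations of a heavy-tailed density are a familiar device in deconvolution \cite{Fan91}. Brown and Grabovsky \cite{BG24} use Hardy spaces on a half-plane to study the extrapolation of completely monotone functions. Their exponent $(2/\pi)\arcsin(1/x_0)$ equals $1-2\kappa_\Delta$ at $x_0=1/\cos\theta$. Finally, our concentration step is Catoni's truncation argument \cite{Cat09}.

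\subsection{Paper Organization}
Sections~\ref{sec:upper_pivot} and~\ref{sec:upper_full} give the estimators, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discussion} comments on sharpness and limitations. Three lemmas are proved in Appendices~\ref{apdx:upper} and~\ref{apdx:lower}, and Appendix~\ref{apdx:aux} states the textbook results that we use.

\subsection{Notation}
As in \cite{CW26}, $\cP_\Delta^{\cW}$ is the set of distributions on $\cW$ that satisfy \eqref{eq:regular}, and $\cP_\Delta^{\ge2}$ is the set of all finitely supported distributions on the positive integers that satisfy it. We write $a\wedge b$ for the minimum, $\norm{\cdot}$ for the norm of $L^2(0,1)$, and $\chi^2(q,q_0)=\int(q-q_0)^2/q_0$. Under full observation we abbreviate $K=\abs{\cW}$ and $\beta=\Delta/(1-\Delta)$.

\section{Estimation under Pivotal Reduction}\label{sec:upper_pivot}
The following statement contains Theorem~1 of \cite{CW26}, with an explicit constant and no restriction on $N$.\footnote{The exponent in the displayed statement of that theorem carries a minus sign. This is a misprint: its proof gives the positive exponent used here.}
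\begin{Theorem}\label{thm:upper_pivot}
For all $\Delta,\delta\in(0,1)$ and $N\ge1$, some estimator $\widehat\varepsilon$ based on $Y_1,\dots,Y_N$ satisfies
\begin{align*}
\sup_{\varepsilon\in[0,1],\,\{P_t\}\subset\cP_\Delta^{\ge2}}\bbP\left(\abs{\widehat\varepsilon-\varepsilon}>1\wedge6\Big(\frac{\log(2/\delta)}{N}\Big)^{\kappa_\Delta}\right)\le\delta.
\end{align*}
\end{Theorem}
We need a score whose mean is large under the uniform component and bounded under every watermarked component.
\begin{Lemma}\label{lem:score}
For every $\nu\ge0$ there is a measurable $h:(0,1)\to\bbR$ such that
\begin{align*}
\int h\phi_1=\cosh(\nu\theta),\qquad \abs*{\int h\phi_s}\le1\ \text{ for } s\ge\frac1{1-\Delta},\qquad \int h^2\phi_s\le e^{\pi\nu}\ \text{ for } s\ge1.
\end{align*}
\end{Lemma}
The proof, in Appendix~\ref{apdx:upper}, chooses $h$ so that $\int h\phi_{\sigma(z)}=\cos(\nu z)$. The three conclusions then correspond to the three parts of \eqref{eq:sigma}.

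\begin{proof}[Proof of Theorem~\ref{thm:upper_pivot}]
Let $L=\log(2/\delta)$. If $N<L$, any estimator with values in $[0,1]$ will do. Otherwise take $h$ from Lemma~\ref{lem:score} with $e^{\pi\nu}=N/L$, and set $Z_t=(L/N)h(Y_t)$. By \eqref{eq:pivot},
\begin{align}\label{eq:moments}
\abs[\Big]{\sum_t\E Z_t-(1-\varepsilon)L\cosh(\nu\theta)}\le L,\qquad \sum_t\E Z_t^2\le L.
\end{align}
Let $\clip(x)$ be the point of $[-1,1]$ nearest to $x$, and let $\widehat\varepsilon$ be the point of $[0,1]$ nearest to
\begin{align*}
1-\frac{1}{L\cosh(\nu\theta)}\sum_{t=1}^N\clip(Z_t).
\end{align*}
For all real $x$ we have $e^{\pm\clip(x)}\le1\pm x+x^2$, so $\E e^{\pm\clip(Z_t)}\le\exp(\pm\E Z_t+\E Z_t^2)$. By independence, $V=\sum_t(\clip(Z_t)-\E Z_t)$ satisfies $\E e^{\pm V}\le e^L$. Markov's inequality gives $\bbP(\abs V>2L)\le2e^{-L}=\delta$. When $\abs V\le2L$, the first bound in \eqref{eq:moments} yields
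\[
\abs{\widehat\varepsilon-\varepsilon}\le\frac{3}{\cosh(\nu\theta)}\le6e^{-\nu\theta}=6(L/N)^{\kappa_\Delta}.\qedhere
\]
\end{proof}

\section{Estimation with Full Observation}\label{sec:upper_full}
With the whole vector $U_t$ in view, one can count an event that a watermarked token never produces. The estimator and the argument in this section are those of \cite{CW26}.
\begin{Theorem}\label{thm:upper_full}
For all $K\ge2$, $\Delta\in(0,1-1/K]$, $\delta\in(0,1)$ and $N\ge1$, some estimator $\widehat\varepsilon$ based on the pairs $(U_t,w_t)$ satisfies
\begin{align*}
\sup_{\varepsilon\in[0,1],\,\{P_t\}\subset\cP_\Delta^{\cW}}\bbP\left(\abs{\widehat\varepsilon-\varepsilon}>1\wedge\sqrt{\frac{4\log(2/\delta)}{N\Delta^{K-1}}}\right)\le\delta.
\end{align*}
\end{Theorem}
\begin{proof}
If $w=\cS(u,P)$, then $p_w\log u_k\le p_k\log u_w$ for every $k$. Summing over $k\ne w$ and using $(1-p_w)/p_w\ge\beta$ gives $\prod_{k\ne w}u_k\le u_w^\beta$. For a token independent of $U$, this inequality fails with probability $(\int_0^1x^{1/\beta}\dif x)^{K-1}=\Delta^{K-1}$. The number $B$ of positions at which it fails is therefore binomial with parameters $N$ and $(1-\varepsilon)\Delta^{K-1}$.

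Let $\widehat\varepsilon$ be the point of $[0,1]$ nearest to $1-B/(N\Delta^{K-1})$. Its error never exceeds $1$. For $r\in(0,1]$, Bernstein's inequality (Lemma~\ref{lem:bernstein}) gives $\bbP(\abs{\widehat\varepsilon-\varepsilon}>r)\le2\exp(-N\Delta^{K-1}r^2/4)$, which proves the claim.
\end{proof}

\section{Information-Theoretic Lower Bounds}\label{sec:lower}
It is convenient to encode the proportion and the prior in one object. Let $\mu$ be a finitely supported nonnegative measure on the NTP class, with total mass $\varepsilon\in(0,1]$. The density \emph{induced} by $\mu$ is the density of one observation when the proportion is $\varepsilon$ and the NTP distribution is drawn from $\mu/\varepsilon$.

Both lower bounds use the following standard variant of Le Cam's method. It takes more than two hypotheses so as to cover $\delta\ge1/2$ as well.
\begin{Lemma}\label{lem:testing}
In either regime, suppose that measures $\mu_v$, $v\in[0,1]$, have masses $\varepsilon_v=\varepsilon_0+v\tau$ with $\tau>0$, and induce densities $q_v$ with $\chi^2(q_v,q_0)\le1/N$. Then
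\begin{align*}
\inf_{\widehat\varepsilon}\sup_{\varepsilon,\{P_t\}}\bbP\left(\abs{\widehat\varepsilon-\varepsilon}\ge(1-\delta)^2\tau/8\right)>\delta\qquad\text{for every }\delta\in(0,1).
\end{align*}
\end{Lemma}
\begin{proof}
If $P_1,\dots,P_N$ are drawn independently from $\mu_v/\varepsilon_v$, the sample has the law $Q_v$ with density $q_v^{\otimes N}$. By Cauchy--Schwarz, every event $E$ satisfies
\begin{align}\label{eq:change}
Q_v(E)^2\le\big(1+\chi^2(q_v,q_0)\big)^NQ_0(E).
\end{align}
Let $m=\lceil3/(1-\delta)^2\rceil\le4/(1-\delta)^2$. The events $E_v=\{\abs{\widehat\varepsilon-\varepsilon_v}<\tau/(2m)\}$, $v\in\{1/m,2/m,\dots,1\}$, are disjoint, so one of them has $Q_0(E_v)\le1/m$. For this $v$ we get $Q_v(E_v^c)\ge1-\sqrt{e/3}\,(1-\delta)>\delta$. The supremum over $\{P_t\}$ is at least this average.
\end{proof}

\subsection{Lower Bound under Pivotal Reduction}
\begin{Theorem}\label{thm:lower_pivot}
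For all $\Delta,\delta\in(0,1)$ and $N\ge1$, estimators based on $Y_1,\dots,Y_N$ satisfy
\begin{align*}
\inf_{\widehat\varepsilon}\ \sup_{\varepsilon\in[0,1],\,\{P_t\}\subset\cP_\Delta^{\ge2}}\bbP\left(\abs{\widehat\varepsilon-\varepsilon}\ge\frac{(1-\delta)^2}{24}N^{-\kappa_\Delta}\right)>\delta.
\end{align*}
\end{Theorem}
Since $\kappa_\Delta\le(1/2)\wedge(2/\pi)\sqrt\Delta$, this contains Theorem~3 of \cite{CW26}, whose exponent is $(1/2)\wedge c\sqrt\Delta$ for a universal constant $c$.

By \eqref{eq:pivot}, a token of probability $1/s$ contributes $y^{s-1}$ to the watermarked density. The next lemma says that an oscillating average of these contributions is nearly constant, and so can pass for unwatermarked text.
\begin{Lemma}\label{lem:cauchy}
Let $T$ have the Cauchy density $\psi(\xi)=\theta/(\pi(\xi^2+\theta^2))$. For every $\nu\ge0$, the function
\begin{align*}
R(y)=\E\big[\cos(\nu T)\,y^{\sigma(T)-1}\big]-e^{-\nu\theta}
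\end{align*}
satisfies $\norm{R}^2\le e^{-\pi\nu}$.
\end{Lemma}
The proof, in Appendix~\ref{apdx:cauchy}, moves the line of integration to $\Im z=\pi/2$. The constant $e^{-\nu\theta}$ comes from the pole of $\psi$ at $\im\theta$, where $\sigma=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower_pivot}]
Let $e^{\pi\nu}=N$, and let $b\ge1/(1-\Delta)$ be a large integer. For a multiple $p\in[0,1-\Delta]$ of $1/b$, let $P^{(p)}\in\cP_\Delta^{\ge2}$ have one token of probability $p$ and $b(1-p)$ tokens of probability $1/b$. Thus
\begin{align*}
g_{P^{(p)}}(y)=y^{1/p-1}+(1-p)\phi_b(y).
\end{align*}
Take the random value $p=\lfloor b/\sigma(T)\rfloor/b$, which is at most $1-\Delta$ by \eqref{eq:sigma}, and define
\begin{align*}
\mu_v=\frac13\,\delta_{P^{(0)}}+\frac13\E\big[(1+v\cos(\nu T))\,\delta_{P^{(p)}}\big],\qquad v\in[0,1].
\end{align*}
This measure is nonnegative. Since $\E\cos(\nu T)=e^{-\nu\theta}=N^{-\kappa_\Delta}$, its mass is $\varepsilon_v=(2+vN^{-\kappa_\Delta})/3\le1$. The induced densities $q_v=1-\varepsilon_v+\int g_P\dif\mu_v(P)$ satisfy
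\begin{align*}
q_0\ge\frac{1+\phi_b}3,\qquad q_v-q_0=\frac v3\,(R_b+c\,\phi_b),\qquad\text{where}\quad R_b(y)=\E\big[\cos(\nu T)\,y^{1/p-1}\big]-e^{-\nu\theta}
\end{align*}
and $c$ is a constant. As $q_1-q_0$ integrates to zero, $\abs c=\abs{\int R_b}\le\norm{R_b}$. By Cauchy--Schwarz, $(R_b+c\phi_b)^2\le(R_b^2+c^2\phi_b)(1+\phi_b)$, and hence
\begin{align*}
\chi^2(q_v,q_0)\le\frac13\big(\norm{R_b}^2+c^2\big)\le\frac23\norm{R_b}^2.
\end{align*}
As $b\to\infty$ we have $p\to1/\sigma(T)$, so $\norm{R_b}^2\to\norm R^2\le1/N$ by bounded convergence and Lemma~\ref{lem:cauchy}. For $b$ large enough, Lemma~\ref{lem:testing} therefore applies with $\tau=N^{-\kappa_\Delta}/3$.
\end{proof}

\subsection{Lower Bound with Full Observation}
\begin{Theorem}\label{thm:lower_full}
For all $K\ge2$ and $\delta\in(0,1)$ there is $c_{\delta,K}>0$ such that, for all $\Delta\in(0,1-1/K]$ and $N\ge1$, estimators based on the pairs $(U_t,w_t)$ satisfy
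\begin{align*}
\inf_{\widehat\varepsilon}\ \sup_{\varepsilon\in[0,1],\,\{P_t\}\subset\cP_\Delta^{\cW}}\bbP\left(\abs{\widehat\varepsilon-\varepsilon}\ge c_{\delta,K}\Big(1\wedge\frac1{\sqrt{N\Delta^{K-1}}}\Big)\right)>\delta.
\end{align*}
\end{Theorem}
The main case is $\Delta\le1/2$, that is, $\beta\le1$. Following \cite{CW26}, for $j\in\cW$ and $S\subseteq\cW\setminus\{j\}$ let $P^{j,S}$ be the distribution proportional to $\delta_j+\beta\sum_{k\in S}\delta_k$. If $S\ne\emptyset$, its largest entry is at most $1/(1+\beta)=1-\Delta$. The one-hot case $S=\emptyset$ is not allowed in the prior, but including it in the analysis makes the terms cancel in pairs.
\begin{Lemma}\label{lem:pairing}
Let $\Delta\le1/2$. There is a set $A\subset(0,1)^K$ of volume at most $K!\,\beta^{K-1}$ such that
\begin{align*}
D(u,w)=\sum_{j\in\cW}\ \sum_{S\subseteq\cW\setminus\{j\}}(-1)^{\abs S}\,\indi\{\cS(u,P^{j,S})=w\}
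\end{align*}
satisfies $\abs{D(u,w)}\le2^{K-1}\indi\{u\in A\}$ for all $w$ and almost all $u$.
\end{Lemma}
The proof is in Appendix~\ref{apdx:pairing}.

\begin{proof}[Proof of Theorem~\ref{thm:lower_full}]
Suppose first that $\Delta\le1/2$. Put $M=2^{K-1}-1$ and $\gamma=1\wedge(2^KK!\,N\Delta^{K-1})^{-1/2}$, and define
\begin{align*}
\mu_v=\frac1{2KM}\sum_{j\in\cW}\ \sum_{\emptyset\ne S\subseteq\cW\setminus\{j\}}\big(1-(-1)^{\abs S}v\gamma\big)\,\delta_{P^{j,S}}.
\end{align*}
This measure is nonnegative and has mass $\varepsilon_v=1/2+v\gamma/(2M)\le1$. It is invariant under permutations of $\cW$, so an unwatermarked token is uniform and
\begin{align*}
q_v(u,w)=\frac{1-\varepsilon_v}K+\int\indi\{\cS(u,P)=w\}\dif\mu_v(P).
\end{align*}
The terms of $D$ with $S=\emptyset$ sum to $1$, so $q_v-q_0=-v\gamma D/(2KM)$. Since $2^{K-1}\le2M$, Lemma~\ref{lem:pairing} gives $\abs{q_v-q_0}\le(\gamma/K)\indi\{u\in A\}$. With $q_0\ge1/(2K)$ and $\beta\le2\Delta$, we obtain
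\begin{align*}
\chi^2(q_v,q_0)\le2\gamma^2K!\,\beta^{K-1}\le1/N.
\end{align*}
Now apply Lemma~\ref{lem:testing} with $\tau=\gamma/(2M)$.

If $\Delta>1/2$, then $\Delta^{K-1}>2^{1-K}$ and a bound of order $N^{-1/2}$ suffices. Let $\mu_v$ put mass $(1+v/\sqrt N)/2$ on the uniform NTP distribution. Then $\abs{q_v-q_0}\le q_0/\sqrt N$, and Lemma~\ref{lem:testing} applies with $\tau=1/(2\sqrt N)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{The exact pivotal exponent.}
For small $\Delta$, the proofs in \cite{CW26} place the error exponent between about $0.64\sqrt\Delta$ and $2.04\sqrt\Delta$, and Section~5 of that paper leaves its value open. Theorems~\ref{thm:upper_pivot} and~\ref{thm:lower_pivot} show that it is $\kappa_\Delta$. For fixed $\Delta$ and $\delta$, the number of pivots needed for accuracy $\tau$ is thus of order $\tau^{-1/\kappa_\Delta}$ as $\tau\to0$. In particular, the Laguerre estimator of \cite{CW26} is rate-optimal.

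\paragraph{Dependence on the confidence level.}
The logarithm in Theorem~\ref{thm:upper_pivot} is also necessary. Let $\delta\le1/8$ and $N\ge\ell=\log(1/(4\delta))$. Taking $e^{\pi\nu}=N/\ell$ in the proof of Theorem~\ref{thm:lower_pivot} gives $\chi^2(q_1,q_0)\le\ell/N$ and $\varepsilon_1-\varepsilon_0=(\ell/N)^{\kappa_\Delta}/3$. If an estimator had error below $(\ell/N)^{\kappa_\Delta}/6$ with probability at least $1-\delta$ under both hypotheses, then \eqref{eq:change} would give $(1-\delta)^2\le e^\ell\delta=1/4$, which is false. In this range Theorem~\ref{thm:upper_pivot} is therefore sharp up to a universal constant.

\paragraph{Limitations.}
Our score is an inverse Laplace transform, whereas the score in \cite{CW26} is a polynomial in $-\log y$ and may be easier to evaluate. As in \cite{CW26}, the estimators use the value of $\Delta$, and the alphabet in the pivotal lower bound depends on $N$. We have not tried to sharpen the dependence on $K$ in Theorem~\ref{thm:lower_full}.

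\appendix
\section{Remaining Proof of the Upper Bounds}\label{apdx:upper}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
On the strip $\abs{\Im z}<\pi/2$, we have $\sigma(z)=\sigma(z')$ only if $z'=\pm z$, and $\sigma'$ vanishes only at $0$. Since the cosine is even, the formula
\begin{align*}
F(\sigma(z))=\cos(\nu z)
\end{align*}
defines a function on $\{\Re s>1/2\}$. It is bounded by $e^{\pi\nu/2}$ and continuous, and it is holomorphic away from $\sigma(0)$, hence also at that point. By \eqref{eq:sigma}, $F(1)=\cosh(\nu\theta)$ and $F(s)\in[-1,1]$ for $s\ge1/(1-\Delta)$. For $a>1/2$,
\begin{align}\label{eq:line}
\frac1{2\pi}\int_\bbR\abs*{\frac{F(a+\im\omega)}{a+\im\omega}}^2\dif\omega\le\frac{e^{\pi\nu}}{2\pi}\int_\bbR\frac{\dif\omega}{a^2+\omega^2}=\frac{e^{\pi\nu}}{2a}.
\end{align}
By the Paley--Wiener theorem (Lemma~\ref{lem:pw}), $F(s)/s$ is the Laplace transform of a function $H$. Plancherel's identity identifies the left side of \eqref{eq:line} with $\int_0^\infty\abs{H(x)}^2e^{-2ax}\dif x$. Taking $a=s/2$, we obtain
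\begin{align*}
\int_0^\infty H(x)\,se^{-sx}\dif x=F(s),\qquad\int_0^\infty\abs{H(x)}^2\,se^{-sx}\dif x\le e^{\pi\nu}\qquad(s\ge1),
\end{align*}
where the inequality at $s=1$ follows from the case $s>1$ by Fatou's lemma. If $Y$ has density $\phi_s$, then $-\log Y$ has density $se^{-sx}$. Hence $h(y)=\Re H(-\log y)$ has the required properties.
\end{proof}

\section{Remaining Proofs of the Lower Bounds}\label{apdx:lower}
\subsection{Proof of Lemma~\ref{lem:cauchy}}\label{apdx:cauchy}
\begin{proof}
Fix $x>0$ and let $f(z)=\psi(z)\,e^{\im\nu z}\,e^{-x(\sigma(z)-1/2)}$. On the strip $0\le\Im z\le\pi/2$ we have $\Re\sigma\ge1/2$, so $\abs f\le\abs\psi$, which is $O(\abs z^{-2})$ at infinity. The only pole of $f$ in this strip is $\im\theta$, with residue $e^{-\nu\theta}e^{-x/2}/(2\pi\im)$. Since $\psi$ and $\sigma$ are even, $\int_\bbR f=\E[\cos(\nu T)e^{-x(\sigma(T)-1/2)}]$.

On the upper edge of the strip, $\sigma(\xi+\im\pi/2)=1/2+\im\omega(\xi)$ with $\omega(\xi)=\sinh\xi/(2\cos\theta)$. The residue theorem therefore gives
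\begin{align*}
e^{-x/2}R(e^{-x})=\int_\bbR f-e^{-\nu\theta}e^{-x/2}=e^{-\pi\nu/2}\int_\bbR e^{-\im x\omega(\xi)}\,e^{\im\nu\xi}\,\psi(\xi+\im\pi/2)\dif\xi.
\end{align*}
After the substitution $\omega=\omega(\xi)$, the last integral is the Fourier transform, at $x$, of the function $\omega\mapsto e^{\im\nu\xi}\psi(\xi+\im\pi/2)/\omega'(\xi)$. By Plancherel's identity,
\begin{align*}
\norm R^2=\int_0^\infty R(e^{-x})^2e^{-x}\dif x\le2\pi e^{-\pi\nu}\int_\bbR\frac{\abs{\psi(\xi+\im\pi/2)}^2}{\omega'(\xi)}\dif\xi.
\end{align*}
Put $\eta=\pi/2-\theta$. Then $1/\omega'(\xi)\le2\cos\theta=2\sin\eta\le2\eta$. Moreover, since $\pi/2+\theta\ge2\theta$,
\begin{align*}
\abs{\psi(\xi+\im\pi/2)}=\frac{\theta}{\pi\,\abs{\xi+\im\eta}\,\abs{\xi+\im(\pi/2+\theta)}}\le\frac1{2\pi\abs{\xi+\im\eta}}.
\end{align*}
It follows that
\[
\norm R^2\le e^{-\pi\nu}\int_\bbR\frac{\eta\dif\xi}{\pi(\xi^2+\eta^2)}=e^{-\pi\nu}.\qedhere
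\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairing}}\label{apdx:pairing}
\begin{proof}
Discard the null set of $u$ for which some decoder has a tie, and let
\begin{align*}
A_j=\{u:\ u_k>u_j^\beta\text{ for all }k\ne j\},\qquad A=\bigcup_jA_j.
\end{align*}
If $u\notin A_j$, some token $k\ne j$ has $(\log u_k)/\beta<\log u_j$, and so always loses to $j$. Adding $k$ to $S$, or removing it, changes the sign $(-1)^{\abs S}$ but not the winner $\cS(u,P^{j,S})$. The inner sum in $D$ therefore vanishes outside $A_j$.

Each inner sum has $2^{K-1}$ terms. The sets $A_j$ are disjoint, because $\beta\le1$ forces $u_j$ to be the smallest coordinate on $A_j$. This proves the bound on $D$. Finally, the volume of $A_j$ is
\[
\int_0^1(1-x^\beta)^{K-1}\dif x\le\int_0^1(-\beta\log x)^{K-1}\dif x=(K-1)!\,\beta^{K-1}.\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{apdx:aux}
\begin{Lemma}[Plancherel, {\cite[Theorem 9.13]{Rud87}}]
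If $k\in L^1(\bbR)\cap L^2(\bbR)$ and $\widehat k(x)=\int_\bbR k(\omega)e^{-\im x\omega}\dif\omega$, then $\int_\bbR\abs{\widehat k}^2=2\pi\int_\bbR\abs k^2$.
\end{Lemma}

\begin{Lemma}[Paley--Wiener, {\cite[Theorem 19.2]{Rud87}}]\label{lem:pw}
Let $G$ be holomorphic on $\{\Re s>1/2\}$, with $\sup_{a>1/2}\int_\bbR\abs{G(a+\im\omega)}^2\dif\omega<\infty$. Then there is a function $H$ with $e^{-x/2}H(x)\in L^2(0,\infty)$ such that $G(s)=\int_0^\infty H(x)e^{-sx}\dif x$ whenever $\Re s>1/2$.
\end{Lemma}

\begin{Lemma}[Bernstein, {\cite[Chapter 2]{BLM13}}]\label{lem:bernstein}
If $B$ is binomial with mean at most $\lambda$, then $\bbP(\abs{B-\E B}>x)\le2\exp\big(-x^2/(2\lambda+2x/3)\big)$ for all $x>0$.
\end{Lemma}

\end{document}
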